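# How Many Geometric Constraints Improve the Dual of a Quadratically Constrained Quadratic Programming Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a quadratic problem with quadratic cone constraints and a positive duality gap, we ask how many equations must be placed in the geometric constraint before the Lagrangian dual value increases. We assume that the convexified problem has a nonempty bounded optimal set, and we answer in terms of its dimension $d$ alone. If $d<t+\lceil t/2\rceil^2$, almost every system of $t$ linear equations increases the dual value, uniformly in its right-hand side. This threshold is exact for every $t$, and for odd $t$ it cannot be raised even by the best choice of the equations. Two linear combinations of the given constraints, written with slack variables, suffice if $d\le 1$, whereas no fixed number of them suffices for inequality constrained problems with $d=2$. For simultaneously diagonalizable problems on $\mathbb R^n$, the worst-case number of linear equations is exactly one more than the dimension of the optimal set of the separable convex relaxation.

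**Keywords** Duality gap · Quadratic optimization · Geometric constraints · Semidefinite relaxation

**Mathematics Subject Classification** 90C20 · 90C22 · 90C46

## 1 Introduction

We study the Lagrangian dual of a quadratic problem with quadratic cone constraints and a geometric constraint, that is, a constraint which is not dualized. Flores-Bazán and Mastroeni [6] characterize strong duality in this setting. They treat in particular two kinds of geometric sets: affine sets $\{x:Hx=h\}$, and the set defined by one of two given quadratic equations. For the latter they note that the dual value lies between the standard dual value and the optimal value.

Our aim is to determine how many equations of either kind are needed to make the dual value *strictly* larger. The answers do not involve the number of variables or of constraints. They depend on the dimension $d$ of the optimal set of the convexified problem, which is assumed throughout to be nonempty and bounded. Our main result states that $t$ generic linear equations reduce every positive gap when
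$$d<\delta(t):=t+\lceil t/2\rceil^2,$$
and that the sequence $\delta(t)=2,3,7,8,14,15,\dots$ is optimal. Thus about $2\sqrt d$ equations are sufficient and, in the worst case, necessary.

The case $d=0$ is the familiar observation behind branching along eigenvectors of $X-xx^\top$ [13]. When all relaxed solutions have the same $x$-component, the rank bound of Barvinok [2] and Pataki [11] gives about $\sqrt{2d}$ equations (Remark 3.5). We show that this count is false in general. To our knowledge, no general bound of order $\sqrt d$ was available.

Duals which retain aggregated constraints go back to [7]. They are compared with the Lagrangian dual for integer programs in [8], and several aggregations are used for nonlinear problems in [10]. For quadratic equations, the S-lemma with equality [14] shows that one aggregation is normally useless. We prove that two suffice when $d\le1$. For problems with a bounded relaxation, this yields a characterization of zero duality gap for all objectives by pairs of aggregated constraints, for an arbitrary closed convex cone. Related exactness properties are characterized algebraically for equations in [4], and for two inequalities in [1].

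Section 2 collects the tools. Section 3 treats linear geometric constraints and Sect. 4 aggregated ones. In Sect. 5 we turn to the simultaneously diagonalizable problems of [6, Sect. 5].

## 2 Preliminary Results

A quadratic function is a polynomial of degree at most two. Consider
$$\mu:=\inf\{f(x):\ g(x)\in-P,\ x\in C\},\tag{1}$$
where $f$ and the components of $g:\mathbb R^n\to\mathbb R^m$ are quadratic, $P\subseteq\mathbb R^m$ is a closed convex cone with positive polar $P^*$, and $C\subseteq\mathbb R^n$ is closed. Let $K$ be the feasible set and $L(\lambda,x):=f(x)+\langle\lambda,g(x)\rangle$. For a closed set $D\subseteq C$ put
$$\nu(D):=\sup_{\lambda\in P^*}\inf_{x\in D}L(\lambda,x),\qquad \nu:=\nu(C).$$
An infimum or minimum over the empty set is $+\infty$.

Let $\mathbb S^n$ be the space of real symmetric matrices and $E:=\mathbb R^n\times\mathbb S^n$. For $Y=(x,X)\in E$ set
$$\Sigma(Y):=X-xx^\top,\qquad \ell(x):=(x,xx^\top),\qquad \mathcal M(D):=\operatorname{cl\,co}\ell(D).$$
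Each quadratic $q$ determines an affine function $\hat q$ on $E$ with $\hat q\circ\ell=q$. The convexified problem is
$$\min\{\hat f(Y):Y\in\mathcal R\},\qquad \mathcal R:=\{Y\in\mathcal M(C):\hat g(Y)\in-P\}.\tag{2}$$
For $C=\mathbb R^n$ this is the usual semidefinite relaxation. Our standing assumption is:

**(A)** The optimal set $F$ of (2) is nonempty and bounded.

We denote by $d$ the dimension of the affine hull of $F$. Assumption (A) holds if $K\ne\emptyset$ and either $C$ is compact or $\nabla_x^2L(\lambda,\cdot)$ is positive definite for some $\lambda\in P^*$.

**Lemma 2.1** *Let $D$ be closed and $Y=(x,X)\in\mathcal M(D)$.*

(i) *$\Sigma(Y)\succeq0$. If $\Sigma(Y)=0$, then $x\in D$.*

(ii) *If $\|Hu-h\|\le\varepsilon$ for all $u\in D$, then $\operatorname{tr}(H\Sigma(Y)H^\top)\le\varepsilon^2$.*

*Proof* If a quadratic $q$ is nonnegative on $D$, then $\hat q(Y)\ge0$. Apply this to the following functions of $u$: $(v^\top(u-x))^2$, $\|u-x\|^2-\operatorname{dist}(x,D)^2$ and $\varepsilon^2-\|Hu-h\|^2$. □

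The next lemma is a form of the classical description of the dual by convexification (see, e.g., [9]).

**Lemma 2.2** *Under* (A), *the sublevel sets of $\hat f$ on $\mathcal R$ are compact and, for every closed $D\subseteq C$,*
$$\nu(D)=\min\{\hat f(Y):Y\in\mathcal M(D),\ \hat g(Y)\in-P\}.$$

*Proof* We may assume $D\ne\emptyset$. Consider the closed convex sets
$$\{(Y,u):Y\in\mathcal M(D),\ \hat f(Y)\le\alpha,\ \hat g(Y)+u\in-P,\ \|u\|\le\rho\}.$$
If such a set is nonempty, each of its recession directions has the form $(R,0)$, where $R$ is a recession direction of $F$. Hence all these sets are compact. It follows that the convex function
$$\varphi(u):=\inf\{\hat f(Y):Y\in\mathcal M(D),\ \hat g(Y)+u\in-P\}$$
is proper and lower semicontinuous, and that the infimum is attained when finite. Moreover, $-\varphi^*(\lambda)$ equals $\inf_DL(\lambda,\cdot)$ for $\lambda\in P^*$ and $-\infty$ otherwise. By [12, Theorem 12.2], $\varphi(0)=\varphi^{**}(0)=\nu(D)$. □

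In particular, $\hat f=\nu$ on $F$. By Lemma 2.1(i),
$$Y=(x,X)\in F,\ \ \Sigma(Y)=0\quad\Longrightarrow\quad x\in K,\ \ f(x)=\nu=\mu.\tag{3}$$

**Lemma 2.3** *For every $M\in\mathbb R^{t\times t}$, the linear map $\Phi_M(S):=S+MSM^\top$ on $\mathbb S^t$ has rank at least $\lceil t/2\rceil^2$.*

*Proof* Complexify, and take a basis $e_1,\dots,e_t$ in which $M$ is triangular with diagonal $\theta_1,\dots,\theta_t$. In the basis $e_ie_j^\top+e_je_i^\top$, $i\le j$, ordered by $i+j$, the map $\Phi_M$ is triangular with diagonal entries $1+\theta_i\theta_j$. So it suffices to count pairs $i\le j$ with $\theta_i\theta_j\ne-1$.

Since $M$ is real, $\mathrm i$ and $-\mathrm i$ have the same multiplicity $a\ge0$. They are the only fixed points of the involution $\theta\mapsto-1/\theta$. Hence the other $r=t-2a$ eigenvalues can be divided into two groups, of sizes $r_1$ and $r_2$, with no product equal to $-1$ inside a group. The number of pairs inside the groups is
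$$\tbinom{r_1+1}2+\tbinom{r_2+1}2\ge r^2/4+r/2,$$
and, being an integer, it is at least $\lceil r/2\rceil^2$. We may also count the $a^2$ pairs formed by $\mathrm i$ and $-\mathrm i$, and the $2ar$ pairs formed by $\pm\mathrm i$ and one of the other eigenvalues. The total is at least $(a+\lceil r/2\rceil)^2=\lceil t/2\rceil^2$. □

## 3 The General Case with Linear Geometric Constraints

For $H\in\mathbb R^{t\times n}$ and $h\in\mathbb R^t$ define
$$C_{H,h}:=\{x\in C:Hx=h\},\qquad \nu^H:=\inf_{h\in\mathbb R^t}\nu(C_{H,h}).$$
The sets $C_{H,h}$ partition $C$, so that $\nu\le\nu^H\le\mu$. For $C=\mathbb R^n$, they are the geometric sets of [6, Corollary 3.12].

**Lemma 3.1** *Assume* (A).

(i) *If $H\Sigma(Y)\ne0$ for all $Y\in F$, then there is $\eta>0$ such that*
$$\hat f(Y)+\operatorname{tr}(H\Sigma(Y)H^\top)\ge\nu+\eta,\quad\forall Y\in\mathcal R,\tag{4}$$
*and $\nu^H\ge\nu+\eta$.*

(ii) *If $C=\mathbb R^n$, $(x,xx^\top+vv^\top)\in F$ and $Hv=0$, then $\nu^H=\nu$.*

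*Proof* (i) Since $\Sigma(Y)\succeq0$, the trace in (4) is nonnegative and vanishes only if $H\Sigma(Y)=0$. Thus the left-hand side exceeds $\nu$ everywhere on $\mathcal R$. It has compact sublevel sets, which gives (4). The trace vanishes on $\mathcal M(C_{H,h})$ by Lemma 2.1(ii), so Lemma 2.2 yields $\nu^H\ge\nu+\eta$.

(ii) The given point is the midpoint of $\ell(x+v)$ and $\ell(x-v)$, so it belongs to $\mathcal M(C_{H,Hx})$. Apply Lemma 2.2. □

The following proposition is the central step.

**Proposition 3.2** *Let $t\ge1$ and let $\mathcal A\subseteq E$ be an affine subspace with $\dim\mathcal A<\delta(t)$. Then, for almost every $H\in\mathbb R^{t\times n}$,*
$$Y\in\mathcal A,\quad\Sigma(Y)\succeq0,\quad H\Sigma(Y)=0\quad\Longrightarrow\quad\Sigma(Y)=0.\tag{5}$$

*Proof* The matrices violating (5) form a semialgebraic set. Suppose that it has positive measure, and hence nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is $C^1$ on a dense open subset [5, Chaps. 6 and 7]. Thus, near some $H_0$, there is a $C^1$ map $H\mapsto Y_H\in\mathcal A$ with
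$$0\ne\Sigma(Y_H)\succeq0,\qquad H\Sigma(Y_H)=0.$$
A translation of $\mathbb R^n$ induces an affine bijection of $E$ which preserves $\Sigma$. We may therefore assume that the $x$-component of $Y_{H_0}$ is zero.

Choose $b\in\mathbb R^n$ with $b^\top\Sigma(Y_{H_0})b=1$. For small $z\in\mathbb R^t$, let $Y(z)=(x(z),X(z))$ be the point selected for $H_0-zb^\top$. Write $\Sigma(z):=\Sigma(Y(z))$ and $c(z):=b^\top\Sigma(z)b=1+o(1)$. From $H_0\Sigma(z)=zb^\top\Sigma(z)$ we get
$$H_0\Sigma(z)b=c(z)z,\qquad H_0\Sigma(z)H_0^\top=c(z)zz^\top.$$
Define the linear maps $\Lambda_1(x,X):=H_0Xb$ and $\Lambda_2(x,X):=H_0XH_0^\top$, and let $M:=H_0x'(0)\in\mathbb R^{t\times t}$. Since $X(z)=\Sigma(z)+x(z)x(z)^\top$ and $x(0)=0$, both maps vanish at $Y(0)$, and
$$\Lambda_1Y(z)=z+o(\|z\|),\qquad\Lambda_2Y(z)=\Phi_M(zz^\top)+o(\|z\|^2).\tag{6}$$

Let $V:=\mathcal A-Y(0)$. The subspace $\Lambda_2(V)$ contains
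$$\lim_{\varepsilon\to0}\varepsilon^{-2}\Lambda_2Y(\varepsilon z)=\Phi_M(zz^\top)$$
for every $z$. The matrices $zz^\top$ span $\mathbb S^t$, so Lemma 2.3 gives $\dim\Lambda_2(V)\ge\lceil t/2\rceil^2$.

By (6), the derivative $Y'(0):\mathbb R^t\to V$ satisfies $\Lambda_1Y'(0)=I$ and $\Lambda_2Y'(0)=0$. Hence $\dim(V\cap\ker\Lambda_2)\ge t$. Adding the two estimates, we obtain $\dim V\ge\delta(t)$, a contradiction. □

**Theorem 3.3** *Let $t\ge1$.*

(a) *Assume* (A) *and $d<\delta(t)$. For almost every $H\in\mathbb R^{t\times n}$, we have $\nu^H=\nu$ if and only if* (1) *has an optimal solution and $\nu=\mu$. In particular, $\nu<\mu$ implies $\nu^H>\nu$ for almost every $H$.*

(b) *There is a feasible problem with $C=\mathbb R^n$ and $P$ polyhedral, satisfying* (A), *$d=\delta(t)$ and $\nu<\mu$, such that $\nu^H=\nu$ on a nonempty open subset of $\mathbb R^{t\times n}$. If $t$ is odd, this subset can be taken to be all of $\mathbb R^{t\times n}$.*

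*Proof* (a) Let $H$ satisfy (5) for the affine hull of $F$. If $\nu^H=\nu$, Lemma 3.1(i) provides $Y\in F$ with $H\Sigma(Y)=0$. Then $\Sigma(Y)=0$ and (3) applies. The converse follows from $\nu\le\nu^H\le\mu$.

(b) Let $p:=\lceil t/2\rceil$ and $J:=\begin{pmatrix}0&-I_p\\I_p&0\end{pmatrix}$. The space
$$\mathcal H:=\{X\in\mathbb S^{2p}:JXJ^\top=X\}$$
represents the Hermitian matrices of order $p$, so it has dimension $p^2$. It contains $vv^\top+Jvv^\top J^\top$ for every $v$. Since $Jy\perp y$, it contains $yy^\top$ only for $y=0$. Note that $yy^\top\in\mathcal H$ is a system of quadratic equations in $y$.

For $t=2p-1$, take $n=2p$ and consider
$$\inf\{-\|x\|^2:\ \|x\|^2\le1,\ xx^\top\in\mathcal H\}.$$
Here $K=\{0\}$, $\mu=0$, $\mathcal R$ is compact and $\hat f\ge-1$ on $\mathcal R$. If $\|v\|^2=1/2$ and $x=Jv$, then $(x,xx^\top+vv^\top)$ belongs to $\mathcal R$ and has value $-1$. Thus $\nu=-1$. Every $H\in\mathbb R^{t\times n}$ annihilates such a vector $v$, so $\nu^H=\nu$ by Lemma 3.1(ii). On $F$ we have $X\in\mathcal H$ and $\operatorname{tr}X=1$, whence $d\le2p+p^2-1=\delta(t)$.

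For $t=2p$, take $x=(y,w)\in\mathbb R^{2p}\times\mathbb R$ and consider
$$\inf\{-w^2:\ w^2\le1,\ \|y\|^2\le1,\ w=0,\ wy+Jy=0,\ yy^\top\in\mathcal H\}.$$
Again $K=\{0\}$, $\mu=0$, $\mathcal R$ is compact and $\hat f\ge-1$ on $\mathcal R$. If $\|\zeta\|^2<1/2$, $x=(J\zeta,0)$ and $v=(\zeta,1)$, then $(x,xx^\top+vv^\top)$ belongs to $\mathcal R$ and has value $-1$. Every $H$ close to $(I_t,0)$ annihilates such a vector $v$, so $\nu^H=\nu=-1$. On $F$ we have
$$w=0,\qquad X_{ww}=1,\qquad X_{yw}=-Jy,\qquad X_{yy}\in\mathcal H,$$
whence $d\le2p+p^2=\delta(t)$.

In both cases, part (a) forces $d=\delta(t)$. □

**Corollary 3.4** *Let $t^*(r)$ be the least $t$ such that every problem* (1) *satisfying* (A), *$d\le r$ and $\nu<\mu$ admits some $H\in\mathbb R^{t\times n}$ with $\nu^H>\nu$. Then*
$$2\lfloor\sqrt{r+2}\rfloor-2\le t^*(r)\le2\lfloor\sqrt{r+2}\rfloor-1.$$

*Proof* Let $p:=\lfloor\sqrt{r+2}\rfloor$. Then $\delta(2p-1)=(p+1)^2-2>r$ and, if $p\ge2$, $\delta(2p-3)=p^2-2\le r$. Apply Theorem 3.3. □

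**Remark 3.5** Suppose that $x$ is constant on $F$. Then the conditions $\langle N,\Sigma(Y)\rangle=\operatorname{tr}\Sigma(Y)$, $Y\in F$, amount to at most $d+1$ linear equations in $N$, and $N=I$ solves them. By [2, 11], they have a solution $N=H^\top H$ of rank at most $t$ whenever $d+1<\binom{t+2}2$. Such an $H$ reduces any positive gap, by (3) and Lemma 3.1(i). Theorem 3.3 shows that this threshold, of order $t^2/2$, falls to $t^2/4$ when $x$ is allowed to vary.

**Remark 3.6** The equations need not be imposed exactly. By (4) and Lemma 2.1(ii), the dual value on $\{x\in C:\|Hx-h\|\le\varepsilon\}$ is at least $\nu+\eta-\varepsilon^2$. Thus sufficiently fine branching on the $t$ quantities $Hx$ also improves the bound.

## 4 The Case with Two Aggregated Equality Constraints

We now build the geometric set from the given constraints. Write them as $g(x)+s=0$, $s\in P$. For $W\in\mathbb R^{k\times m}$ define
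$$C_W:=\{(x,s)\in C\times P:W(g(x)+s)=0\},$$
$$\nu_W:=\sup_{\lambda\in\mathbb R^m}\ \inf_{(x,s)\in C_W}\{f(x)+\langle\lambda,g(x)+s\rangle\}.$$
Then $\nu\le\nu_W\le\mu$. For $C=\mathbb R^n$, $P=\{0\}^2$ and $W=(0,1)$, these are the three values compared in [6, Sect. 4].

**Lemma 4.1** *Assume* (A), *and let $q$ be quadratic with $\hat q>0$ on $F$. Then there exist $\lambda\in P^*$ and $\gamma,\varepsilon>0$ such that $L(\lambda,x)+\gamma q(x)\ge\nu+\varepsilon$ for all $x\in C$.*

*Proof* There are $c,c'>0$ with $\hat f(Y)\ge c\|Y\|-c'$ on $\mathcal R$, since otherwise a limit of points $Y/\|Y\|$ would be a nonzero recession direction of $F$. The closed set $\mathcal R\cap\{\hat q\le0\}$ does not meet $F$. So on this set $\hat f(Y)-\nu\ge c''(1+\|Y\|)$ for some $c''>0$.

Consequently, for small $\gamma>0$, the function $\hat f+\gamma\hat q$ has compact sublevel sets on $\mathcal R$ and exceeds $\nu$ at every point of $\mathcal R$. Apply Lemma 2.2 to the objective $f+\gamma q$. □

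The next proof uses the region above a parabola, in the spirit of the outer-product-free sets of [3] and the planar projections of [15].

**Proposition 4.2** *Assume* (A). *Let $a\in\mathbb R^n$ satisfy $a^\top\Sigma(Y)a>0$ on $F$, and suppose that*
$$\Gamma:=\{(a^\top x,a^\top Xa):(x,X)\in F\}$$
*is a point or a segment. Then there exist $\lambda^0,\lambda^1,\lambda^2\in P^*$ such that the matrix $W$ with rows $\lambda^1-\lambda^0$ and $\lambda^2-\lambda^0$ satisfies*
$$\nu_W\ge\inf_{x\in C}\max_{i=0,1,2}L(\lambda^i,x)>\nu.\tag{7}$$

*Proof* The compact set $\Gamma$ lies in the open set $\Omega:=\{\xi\in\mathbb R^2:\xi_2>\xi_1^2\}$. Being a point or a segment, it lies in the interior of a thin closed triangle contained in $\Omega$. Write the triangle as $\{\psi_0,\psi_1,\psi_2\ge0\}$ with $\psi_i$ affine, and put
$$q_i(x):=\psi_i\big(a^\top x,(a^\top x)^2\big).$$
Then $\hat q_i>0$ on $F$. Let $\lambda^i,\gamma_i,\varepsilon_i$ be given by Lemma 4.1.

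For each $x\in C$, the point $(a^\top x,(a^\top x)^2)$ is outside the triangle. Hence $q_i(x)<0$ for some $i$, and then $L(\lambda^i,x)>\nu+\varepsilon_i$. This proves the second inequality in (7). The first holds because, on $C_W$ and for each $i$,
$$f(x)+\langle\lambda^0,g(x)+s\rangle=f(x)+\langle\lambda^i,g(x)+s\rangle\ge L(\lambda^i,x).\qquad\square$$

**Theorem 4.3**

(a) *If* (A) *holds, $d\le1$ and $\nu<\mu$, then $\nu_W>\nu$ for some $W\in\mathbb R^{2\times m}$.*

(b) *For every $k\ge2$ there is a feasible problem with $C=\mathbb R^2$ and $P=\mathbb R^m_+$, satisfying* (A) *and $d=2$, such that $\nu_W=\nu<\mu$ for all $W\in\mathbb R^{k\times m}$.*

*Proof* (a) Since $\delta(1)=2$, Proposition 3.2 and (3) provide $a$ with $a^\top\Sigma(Y)a>0$ on $F$. Apply Proposition 4.2.

(b) Let $N:=(k+1)(k+2)$. Minimize $w^2$ over $(y,w)\in\mathbb R^2$ subject to
$$g_j:=1-(y-j)^2-w^2\le0\quad(j=0,\dots,N),\qquad g_{N+1}:=y(y-N)\le0.$$
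Then $\mu=3/4$ and $\nu\ge0$. Assumption (A) holds because $f+g_{N+1}$ has a positive definite Hessian.

Given $W$, choose a nonzero $e\in\ker W$ with $\sum_je_j=0$ and with support in the set $I:=\{0,k+2,2(k+2),\dots,N\}$. This is possible since $|I|=k+2$. Let $\alpha:=e_{j_1}>0$ be the largest entry of $e$. All entries are then at least $-(k+1)\alpha$.

We claim that $e/\alpha\ge g(j_1,0)$. At $j_1$ both sides equal $1$. At the other indices in $I$,
$$g_j(j_1,0)\le1-(k+2)^2\le-(k+1)\le e_j/\alpha.$$
Outside $I$ we have $g_j(j_1,0)\le0=e_j$. This proves the claim. The same argument for $-e$ gives $\beta>0$ and $j_2\in I$ with $-e/\beta\ge g(j_2,0)$.

Thus $C_W$ contains two points at which $f=0$ and $g+s$ equals $e/\alpha$ and $-e/\beta$, respectively. For every $\lambda$, the function $f+\langle\lambda,g+s\rangle$ is nonpositive at one of them. Hence $\nu_W=\nu=0$.

On $F$ we have $X_{ww}=0$, and therefore $w=X_{yw}=0$. So $d\le2$, and (a) gives $d=2$. □

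**Corollary 4.4** *Assume that $\mathcal R$ is nonempty and bounded. For almost every quadratic $f$, either $\nu=\mu$ or $\nu_W>\nu$ for some $W\in\mathbb R^{2\times m}$. Moreover, the following are equivalent:*

(a) *$\nu=\mu$ for every quadratic $f$;*

(b) *$\nu_W=\nu$ for every quadratic $f$ and every $W\in\mathbb R^{2\times m}$.*

*Proof* The finite concave function $f\mapsto\min_{\mathcal R}\hat f$ is differentiable almost everywhere [12, Theorem 25.5], and $F$ is a singleton at each point of differentiability. Theorem 4.3(a) gives the first assertion.

Since $K$ and $\mathcal R$ are compact, the set of objectives with $\nu<\mu$ is open. Under (b) it has measure zero, so it is empty. The converse follows from $\nu\le\nu_W\le\mu$. □

**Remark 4.5** The number two cannot be lowered. Let $C=\mathbb R^n$, $P=\{0\}$ and $k=1$, and suppose that $Wg$ takes both signs and has a nonzero Hessian. By [14, Theorem 3], a quadratic which is nonnegative on $\{Wg=0\}$ becomes nonnegative on $\mathbb R^n$ after adding a multiple of $Wg$. Hence $\nu_W=\nu$.

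For the bivalent constraints $x_j^2=1$, $j=1,\dots,n$, every nonzero $W$ is of this kind. Thus one aggregated equation never improves the dual of such a problem, while two improve it for almost every objective with a positive gap. Positive gaps occur, for instance, near $f=(x_1+x_2+x_3)^2$.

The obstruction in Theorem 4.3(b) depends on the formulation. It disappears if one uses the freedom, stressed in [6], of rewriting the constraints.

**Proposition 4.6** *Assume* (A), *$\nu<\mu$ and $d<\delta(t)$. Replace $(g,P)$ by*
$$g^\circ(x):=-(1,\ell(x)),\qquad P^\circ:=\operatorname{cl\,cone}(\{1\}\times\mathcal R).$$
*Then $K$ and $\nu$ are unchanged, and $\nu_W>\nu$ for some $W$ with $t+1$ rows.*

*Proof* We have $(1,Y)\in P^\circ$ if and only if $Y\in\mathcal R$. So $K$, $\mathcal R$ and $\nu$ are unchanged. By Proposition 3.2, (3) and Lemma 3.1(i), some $H\in\mathbb R^{t\times n}$ satisfies (4).

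Write $s=(s_0,Y)$ with $Y=(y,X)$, and let $W$ express the equations $s_0=1$ and $Hy=Hx$. Put $q(x):=f(x)+\|Hx\|^2$, and define $\lambda$ by $\langle\lambda,(1,Y)\rangle=\hat q(Y)$. On $C_W$ we have $Y\in\mathcal R$ and
$$f(x)+\langle\lambda,g^\circ(x)+s\rangle=\hat q(Y)-\|Hx\|^2=\hat f(Y)+\operatorname{tr}(H\Sigma(Y)H^\top)\ge\nu+\eta.\qquad\square$$

## 5 Simultaneously Diagonalizable Problems

Let $C=\mathbb R^n$ and suppose that, after an orthonormal change of variables, all the Hessians are diagonal. Then $\hat f$ and $\hat g$ depend only on $x$ and $z:=\operatorname{diag}X$. Up to a scaling of $z$, the relaxation studied in [6, Sect. 5] is
$$\min\{\hat f(x,z):\ \hat g(x,z)\in-P,\ x_j^2\le z_j,\ j=1,\dots,n\}.\tag{8}$$
Every $(x,z)$ with $x_j^2\le z_j$ for all $j$ is the projection of a point of $\mathcal M(\mathbb R^n)$: average $\ell$ over the points with coordinates $x_j\pm(z_j-x_j^2)^{1/2}$. Hence the optimal set $F_R$ of (8) is the projection of $F$, and (A) holds if and only if $F_R$ is nonempty and bounded.

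Let $d_R:=\dim F_R$. It can be much smaller than $d$. For example, minimizing $-\|x\|^2$ subject to $x=0$ and $x_j^2\le1$, $j=1,\dots,n$, gives $d_R=0$ and $d=n(n-1)/2$. A bound in terms of $d_R$ therefore requires a separate argument.

**Theorem 5.1**

(a) *If $F_R$ is nonempty and bounded and $\nu<\mu$, then $\nu^H>\nu$ for some $H$ with $d_R+1$ rows. If moreover $d_R=0$, then $\nu_W>\nu$ for some $W$ with two rows.*

(b) *For every $r\ge1$ there is a feasible diagonal problem satisfying* (A) *and $d_R=r$ such that $\nu^H=\nu<\mu$ for all $H$ with $r$ rows.*

*Proof* (a) Put $r:=d_R$, and regard $\sigma_j:=z_j-x_j^2$ as polynomials on the affine hull of $F_R$. Choose real numbers $\omega_{ij}$, $0\le i\le r$, $1\le j\le n$, which are linearly independent over $\mathbb Q$. For $T>1$ let $H(T)$ have entries $T^{\omega_{ij}}$. By Lemma 3.1(i), it suffices to show that $H(T)\Sigma(Y)\ne0$ on $F$ for large $T$.

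Otherwise, along a sequence $T\to\infty$, there are $Y_T\in F$ with $H(T)\Sigma(Y_T)=0$. By (3), $\Sigma(Y_T)$ is the Gram matrix of vectors $u_1,\dots,u_n$ which are not all zero. They satisfy
$$\|u_j\|^2=\sigma_j(Y_T),\qquad\sum_jT^{\omega_{ij}}u_j=0,\quad i=0,\dots,r.$$
Let $j_i$ be the index of a longest term in the $i$th sum. By the triangle inequality, the term with some other index $l_i$ is at least $1/n$ times as long. Passing to a subsequence, we may assume that these indices do not depend on $T$. With $\rho_i:=\sigma_{j_i}/\sigma_{l_i}$ and $\beta_i:=2(\omega_{il_i}-\omega_{ij_i})$, we obtain
$$T^{\beta_i}\le\rho_i(Y_T)\le n^2T^{\beta_i},\quad i=0,\dots,r.\tag{9}$$

Any $r+1$ rational functions of $r$ variables are algebraically dependent. So there is a nonzero polynomial $Q$ such that $Q(\rho_0,\dots,\rho_r)=0$ wherever the denominators do not vanish, and in particular at each $Y_T$. The numbers $\beta_i$ are linearly independent over $\mathbb Q$. By (9), distinct monomials of $Q$ therefore have distinct orders of growth in $T$. The dominant one cannot be cancelled for large $T$, a contradiction.

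If $d_R=0$, choose $j$ with $\sigma_j>0$ at the unique point of $F_R$, and apply Proposition 4.2 to the $j$th unit vector.

(b) Let $n=r+1$ and minimize $-\|x\|^2$ subject to $\|x\|^2\le1$ and $x=0$. Then $\mu=0$, $\nu=-1$, and $F_R=\{(0,z):z\ge0,\ \sum_jz_j=1\}$ has dimension $r$. Each $H$ with $r$ rows annihilates a unit vector $v$, and $(0,vv^\top)\in F$. Lemma 3.1(ii) gives $\nu^H=\nu$. □

## 6 Conclusions

Under assumption (A), we have found the exact range of $d$ in which $t$ generic linear equations, or two aggregated constraints, are guaranteed to reduce a positive duality gap. For simultaneously diagonalizable problems, we have found the exact worst-case number of linear equations in terms of $d_R$.

These results assert a strict increase of the dual value and do not estimate its size. Two counts remain open. Corollary 3.4 determines the number of optimally chosen linear equations only to within one. Moreover, Theorem 4.3(b) uses inequalities, and we have not determined how many aggregations of the original constraints are needed when $P=\{0\}$ and $d\ge2$.
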